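# The Approximation Exponent of the Spectral Penalty Method for MAXCUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A popular heuristic for MAXCUT adds the penalty term $\rho(\operatorname{trace}W-\|W\|_2)$ to the semidefinite relaxation and minimizes locally until $W$ has rank one. We determine how much of the relaxation value survives this process. Suppose that the relaxation misses a fraction $\varepsilon$ of the total edge weight, and that $\rho$ is increased slowly. Then every descending sequence of local minimizers ends at a cut that misses a fraction of order at most $\varepsilon^{\gamma-o(1)}$, provided that the graph is nearly regular or the penalty is weighted by degrees. The constant $\gamma\in[3/7,\pi/(\pi+4)]$ is defined by an explicit differential equation and is best possible. The main tool is a sharp inequality between the penalty term and the objective at local minimizers. Projected subgradient steps alone have no such guarantee, but a safeguarded version attains the exponent $\gamma$ in polynomially many iterations.

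## 1 Introduction

We study the penalized semidefinite program

$$\min_{W\in D}\ -\tfrac14\operatorname{trace}(LW)+\rho\big(\operatorname{trace}W-\|W\|_2\big),\qquad D:=\{W\succeq0\mid \operatorname{diag}W=e\},\tag{1.1}$$

where $L$ is the Laplacian of a graph with nonnegative weights. The objective is concave, hence upper-$\mathcal C^2$. The penalty vanishes exactly at the *cut matrices* $\sigma\sigma^T$, $\sigma\in\{-1,1\}^n$.

Kanzow, Krüger and Lehmann [7] apply their projected subgradient methods to (1.1), starting from a solution of the relaxation with $\rho=0$. They reach at least 98% of the optimum on 62 of 130 test graphs. The penalty thus takes the place of a rounding procedure, although their theory only promises a critical point. We ask whether this way of rounding has a worst-case guarantee.

The known theory mainly concerns exactness. By Bi and Pan [2], the global minimizers of (1.1) are maximum cuts for large $\rho$. Qian and Pan [9] show that every cut matrix is then a strict local minimizer. They increase $\rho$ gradually, and bound the objective gap of the output under an additional condition. The same idea drives oscillator Ising machines [11] and dimensional annealing [10], and harmful effects of the penalty are discussed in [3]. Guarantees are known for hyperplane rounding [6] and for dynamics with a different energy [4]. We are not aware of a worst-case approximation guarantee for the penalty method.

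Our first result is a balance inequality. Let $K(W)$ be the edge weight that $W$ misses and $P(W)$ the penalty. Then every local minimizer satisfies

$$\rho P(W)\le\beta K(W),\tag{1.2}$$

for all graphs and all $\rho$. We identify the optimal constant $\beta$ and show that $4/\pi\le\beta\le4/3$.

Inequality (1.2) limits the cost of increasing $\rho$, and leads to the exponent $\gamma=1/(1+\beta)$. More precisely, we find the optimal exponent for each growth factor of the penalty parameter. Since $0<\gamma<1/2$, the method finds almost perfect cuts in almost bipartite graphs, but its worst case is strictly worse than the bound $O(\sqrt\varepsilon)$ of hyperplane rounding.

To prove (1.2), we average the second-order optimality condition over a family of variations. Mei et al. [8] use such averaging for the low-rank relaxation without penalty. Our variations resemble one step of sticky Brownian rounding with slowdown [1].

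Section 2 collects some facts on (1.1). Section 3 proves (1.2) and its sharpness. Section 4 analyzes the penalty method, and Section 5 treats projected subgradient steps. Section 6 contains closing remarks.

Notation: The graph has $n\ge2$ vertices, weights $a_{ij}=a_{ji}\ge0$ with $a_{ii}=0$, degrees $d_i=\sum_ja_{ij}$, and total weight $m=\sum_{i<j}a_{ij}>0$. We allow vertex weights $\mu_i>0$, put $M=\operatorname{diag}(\mu)$ and $\nu=\sum_i\mu_i$, and define

$$K(W):=\tfrac12\sum_{i<j}a_{ij}(1+W_{ij}),\qquad P(W):=\nu-\|M^{1/2}WM^{1/2}\|_2,\qquad f_\rho:=K+\rho P.$$

For $\mu\equiv1$, the function $f_\rho-m$ is the objective of (1.1) on $D$. The number $K(\sigma\sigma^T)$ is the weight that $\sigma$ leaves uncut. Finally, let

$$\Delta:=\max_i d_i/\mu_i,\qquad \Lambda:=\nu\Delta/(2m)\ge1 .$$

For $\mu\equiv1$, $\Lambda$ is the ratio of the maximum to the average degree. The choice $\mu_i=d_i$ gives $\Lambda=1$ on every graph without isolated vertices. Minimizers of $f_\rho$ are always taken over $D$.

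## 2 Background Material

Write $W\in D$ as $Y^TY$ with unit columns $y_i\in\mathbb R^n$. Since $\|M^{1/2}WM^{1/2}\|_2=\|YMY^T\|_2$, we have

$$P(W)=\min_{\|v\|=1}\sum_i\mu_i\big(1-\langle v,y_i\rangle^2\big).\tag{2.1}$$

Fix the unit vector $g:=e_n$ and use spherical coordinates

$$y_i=\sin t_i\,g+\cos t_i\,\omega_i,\qquad |t_i|\le\pi/2,\quad \omega_i\perp g,\quad\|\omega_i\|=1.$$

Then

$$F_\rho(Y):=K(Y^TY)+\rho\sum_i\mu_i\cos^2t_i\ \ge\ f_\rho(Y^TY).$$

Equality holds if $g$ attains the minimum in (2.1), in which case we call $Y$ *aligned*. Every $W\in D$ has an aligned factor, obtained by a rotation. If $W$ is a local minimizer of $f_\rho$, then its aligned factors are local minimizers of $F_\rho$ on the product of unit spheres.

We need an exactness statement for local minimizers with an explicit threshold. With a larger threshold, the implication from cut matrices to local minimizers is [9, Proposition 1].

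**Proposition 2.1.** *If $\rho>\Delta/2$, then the local minimizers of $f_\rho$ are exactly the cut matrices.*

*Proof.* Let $Y$ be an aligned factor of $W$, and write $y_i=\sigma_i\cos\theta_i\,g+\sin\theta_i\,\omega_i$ with $\sigma_i=\pm1$ and $\theta_i=\pi/2-|t_i|$. Put $z_i:=\partial y_i/\partial\theta_i$ and $h_i:=\frac12\sum_ja_{ij}y_j$. The vectors $y_i,z_i$ are orthonormal, and $\|h_i\|\le d_i/2<\rho\mu_i$.

If $W$ is a local minimizer, the first- and second-order conditions in $\theta_i$ read

$$\langle h_i,z_i\rangle=-\rho\mu_i\sin2\theta_i,\qquad\langle h_i,y_i\rangle\le2\rho\mu_i\cos2\theta_i .$$

For $\theta_i\ge\pi/4$, they would give $\|h_i\|\ge\rho\mu_i$. Hence all $\theta_i$ are below $\pi/4$. If $\theta_i$ is the largest of them, then $|\langle y_j,z_i\rangle|\le\sin(\theta_i+\theta_j)\le\sin2\theta_i$ for all $j$. Therefore $\rho\mu_i\sin2\theta_i\le\frac12d_i\sin2\theta_i$. It follows that $\theta_i=0$, so $W=\sigma\sigma^T$.

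Conversely, let $W$ be close to a cut matrix. Then $P(W)$ is small, so all $\theta_i$ are below $\pi/4$. Since $\sigma_i\sigma_jW_{ij}\ge\cos(\theta_i+\theta_j)>0$, that cut matrix is $\sigma\sigma^T$. Convexity of $\sin^2$ on $[0,\pi/4]$ gives

$$\tfrac12(\sigma_i\sigma_j-W_{ij})\le\sin^2\tfrac{\theta_i+\theta_j}2\le\tfrac12(\sin^2\theta_i+\sin^2\theta_j).$$

Thus $K(\sigma\sigma^T)\le K(W)+\frac\Delta2P(W)\le f_\rho(W)$. ∎

The next observation is the usual method of conditional expectations. It is needed only in Section 5.

**Lemma 2.2.** *From an aligned factor of $W\in D$, one pass over the vertices yields a cut $\sigma$ with $K(\sigma\sigma^T)\le f_{\Delta/4}(W)$.*

*Proof.* For $u_i:=\sin t_i$, we have $u_iu_j\le W_{ij}+\frac12(\cos^2t_i+\cos^2t_j)$. Hence $K(uu^T)\le K(W)+\frac\Delta4P(W)$. As $K(uu^T)$ is affine in each $u_i$, we can move the $u_i$ to $\pm1$ one at a time without increasing it. ∎

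## 3 A Balance Inequality for Local Minimizers

We begin with the definition of $\beta$. For $b\in I:=[1+4/\pi,\,7/3]$ and $x>0$, let

$$B(x):=\frac{(1+x^2)\sqrt{b+x^2}}{2x}.$$

We abbreviate $X:=x^2$. The derivative of $B$ has the sign of $2X^2+bX-b$. Hence $B$ has a unique minimizer $x_b$, and $3/5<x_b^2<1$. Consider the initial value problem

$$\phi'(x)=\frac{2}{1+x^2}\sqrt{\max\{B(x)^2-\phi(x)^2,\,0\}}\quad(x\ge x_b),\qquad\phi(x_b)=B(x_b).\tag{3.1}$$

Its right-hand side is continuous, bounded, and nonincreasing in $\phi\ge0$. So there is a unique global solution, and it depends continuously on $b$.

We have $\phi\le B$, because $B$ increases while $\phi'=0$ wherever $\phi\ge B$. A contact at some $x>x_b$ would force $0=\phi'(x)=B'(x)>0$. Therefore $\phi<B$ on $(x_b,\infty)$, the function $\phi$ is smooth there, and

$$\phi'^2+\frac{4\phi^2}{(1+X)^2}=1+\frac bX.\tag{3.2}$$

This gives first $\phi\le x+O(1)$, and then

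$$\phi'(x)=1+O(x^{-2}),\qquad\phi(x)=x+c(b)+O(x^{-1})\qquad(x\to\infty),\tag{3.3}$$

uniformly in $b\in I$. In particular, the constant $c(b)$ is continuous in $b$.

Now substitute $x=\cot t$, let $T:=\operatorname{arccot}x_b\in(\pi/4,\pi/2)$, and define

$$U(t):=\phi(\cot t)\sin t\cos t,\qquad H(t):=\cot t-2\cot2t\;U(t)^2,\qquad w(t):=U'(t)-2\cot2t\;U(t).$$

Differentiation shows that $w=-x\phi'(x)$ and

$$U'^2+H'=w^2+4U^2-\frac1{\sin^2t}=X\Big(\phi'^2+\frac{4\phi^2}{(1+X)^2}-1\Big)-1.\tag{3.4}$$

These identities hold for any differentiable $\phi$. For the solution of (3.1), the value of (3.4) is $b-1$. Moreover, (3.3) implies

$$U\to1,\qquad U'\to c(b),\qquad H\to-2c(b),\qquad w\sin t\to-1\qquad(t\searrow0).\tag{3.5}$$

**Lemma 3.1.** *The function $c$ has a zero in $I$.*

*Proof.* From $H(\pi/4)=1$ and $H'\le b-1$, we get $1+2c(b)\le(b-1)\pi/4$. Thus $c(1+4/\pi)\le0$.

For $b=7/3$, let $\phi_0(x):=\big(X+\frac53+\frac1{2X}\big)^{1/2}$. A computation gives

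$$1+\frac bX-\phi_0'^2-\frac{4\phi_0^2}{(1+X)^2}=\frac{2X^4+30X^3+29X^2-12X-9}{6X^2(1+X)^2(6X^2+10X+3)}.$$

The numerator is positive at $X=3/5$ and increasing from there on. Hence $\phi_0(x_b)<B(x_b)$, and $\phi_0$ is a strict subsolution of (3.1). So $\phi>\phi_0>x$, and $c(7/3)\ge0$. ∎

From now on, $b$ denotes such a zero, and

$$\beta:=b-1\in\Big[\frac4\pi,\frac43\Big],\qquad\gamma:=\frac1b\in\Big[\frac37,\frac\pi{\pi+4}\Big].$$

Theorem 3.5 will show that the zero is unique. We extend $\phi$ to $[0,x_b)$ by

$$\phi(x):=\min\big\{B(x_b),\sqrt{b(1+X)}\big\}.$$

This defines $U$ and $H$ on $(0,\pi/2)$. We continue $U$ as an even and $H$ as an odd function.

**Lemma 3.2.** *The functions $U$ and $H$ extend to Lipschitz, piecewise $C^1$ functions on $[-\pi/2,\pi/2]$ that vanish at $\pm\pi/2$. They satisfy:*

*(a) $\cos2t\;U^2+\sin t\cos t\;H=\cos^2t$.*

*(b) $U'^2+H'\le\beta$, with equality on $(-T,T)$.*

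*(c) $w<0$ and $U''<0$ on $(0,T)$, and $w(T)=0$.*

*(d) $U^2\le(1+\beta)\cos^2t$.*

*Proof.* The two branches of the extension meet at $X_1:=B(x_b)^2/b-1>0$. Evaluating $B$ at $X=2/3$ gives $B(x_b)^2\le\frac{25}{24}(b+\frac23)$, so $X_1<7/20<x_b^2$. Hence $\phi$ is continuous. For $X\le X_1$, we have $U=\sqrt b\cos t$ and $H=(1-b\cos2t)\cot t$. Together with (3.5) and $c(b)=0$, this proves the regularity statement. Part (a) is the definition of $H$.

(b) By (3.4), we need "$\le$" in (3.2) for $x<x_b$. On the constant branch, this follows from $\phi\le B$. On the other branch, it reads $(b-1)X^2+(3b-1)X\le b$, which holds for $X\le7/20$ and $b\in I$.

(c) The claims on $w$ follow from $w=-x\phi'$. By (3.4), we can write

$$w=-r\cos\alpha,\qquad2U=r\sin\alpha,\qquad r:=\sqrt{\beta+1/\sin^2t},$$

where $0<\alpha<\pi/2$ on $(0,T)$ and $\alpha(T)=\pi/2$. Put

$$E:=1+\beta\sin^2t,\qquad\vartheta:=2(\alpha-t),\qquad Z:=\cos\vartheta-\frac{\cos^2t}E .$$

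We have $r'/r=-\cot t/E$ and $w'=U''+4U-2\cot2t\;w$. Differentiating $w^2+4U^2=r^2$ and $2U=r\sin\alpha$ therefore yields

$$wU''=\frac{2r^2Z}{\sin2t},\qquad\alpha'=\frac{2(\sin\vartheta-Z\tan\alpha)}{\sin2t}.$$

The second formula uses $(\cos2t+\cos\vartheta)\tan\alpha=\sin2t+\sin\vartheta$. By the first one, it suffices to prove $Z>0$ on $(0,T)$. The second one gives

$$Z'=\frac{4\sin\vartheta\tan\alpha}{\sin2t}\,Z+R,\qquad R:=2\sin\vartheta-\frac{4\sin^2\vartheta}{\sin2t}+\frac{b\sin2t}{E^2}.\tag{3.6}$$

At a zero of $Z$ in $(0,T]$, we have

$$\sin^2\vartheta=\frac{b\sin^2t\,\big(2+(b-2)\sin^2t\big)}{E^2}\le\frac{b^2\sin^2t}{E^2},$$

since $b\ge2$. Substituting this into $R$ gives $R=2\sin\vartheta-2b\tan t/E<0$.

Further, $Z(T)=\frac{1-X}{1+X}-\frac X{b+X}=0$ at $X=x_b^2$, and $\sin\vartheta(T)=\sin2T>0$.

Suppose that $Z(t_0)\le0$ for some $t_0\in(0,T)$. Since $Z'<0$ at every zero in $(0,T)$, we get $Z<0$ on $(t_0,T)$. Near $T$, both terms of $Z'$ in (3.6) are then negative. This contradicts $Z(T)=0$.

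(d) The claim is equivalent to $\phi^2\le b(1+X)$. For $x\le x_b$, it holds by construction. For $x_b\le x\le1$, it follows from $\phi\le B$ and from $(1+X)(b+X)\le4bX$ on $[3/5,1]$. For $x\ge1$, part (c) and (3.5) give $U^2\le1\le b/2\le b\cos^2t$. ∎

We use $U$ and $H$ to deform the unit sphere. For $l=1,\dots,n-1$ and $\eta\in\mathbb R$, let $S_{l,\eta}$ map $\sin t\,g+\cos t\,\omega$ to $\sin\hat t\,g+\cos\hat t\,\omega$, where

$$\hat t:=t+\eta\,U(t)\langle e_l,\omega\rangle+\frac{\eta^2}{2(n-1)}H(t).\tag{3.7}$$

This map fixes $\pm g$ and satisfies $S_{l,\eta}(-y)=-S_{l,\eta}(y)$. It acts on matrices column by column. For a function $G$ of one or several unit vectors, we write

$$\mathcal LG(Y):=\sum_{l=1}^{n-1}\frac{d^2}{d\eta^2}\Big|_{\eta=0}G(S_{l,\eta}Y).$$

**Lemma 3.3.** *If $Y$ is an aligned factor of $W\in D$, then $\mathcal LF_\rho(Y)\le2\big(\beta K(W)-\rho P(W)\big)$.*

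*Proof.* Lemma 3.2(a) gives

$$\mathcal L\cos^2t=-2\cos2t\;U^2-\sin2t\;H=-2\cos^2t.\tag{3.8}$$

As the maps $S_{l,\eta}$ are odd, it remains to prove

$$\mathcal L\big(1-\langle y,z\rangle\big)\le2\beta\big(1-\langle y,z\rangle\big)\tag{3.9}$$

for all unit vectors, and to apply it to $y=y_i$ and $z=-y_j$.

Both sides of (3.9) are continuous functions of the two latitudes and of $\langle\omega_y,\omega_z\rangle$, and these functions do not depend on $n$. We may thus assume that $n\ge3$, that $z\ne\pm y$, and that the shortest arc from $y$ to $z$ avoids $\pm g$.

Let $\delta\in(0,\pi)$ be the length of this arc. Parametrize it with constant speed by $(t(s),\omega(s))$, $s\in[0,1]$. Its image under $S_{l,\eta}$ has the energy

$$E_l(\eta):=\int_0^1\big(\hat t_s^{\,2}+\cos^2\hat t\;\|\omega_s\|^2\big)\,ds,\qquad E_l(0)=\delta^2.$$

Using $\langle\omega,\omega_s\rangle=0$, (3.8), and Lemma 3.2(b),(d), we find

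$$\sum_lE_l''(0)=2\int_0^1\Big((U'^2+H')\,t_s^2+(U^2-\cos^2t)\|\omega_s\|^2\Big)ds\le2\beta\delta^2 .$$

The function $\chi(E):=1-\cos\sqrt E$ is increasing and concave on $[0,\pi^2]$, with $\chi(0)=0$. The energy of a curve bounds the squared spherical distance between its endpoints. Hence $1-\langle S_{l,\eta}y,S_{l,\eta}z\rangle\le\chi(E_l(\eta))$ for small $|\eta|$, with equality at $\eta=0$. Comparing second derivatives, we obtain

$$\mathcal L\big(1-\langle y,z\rangle\big)\le\chi'(\delta^2)\sum_lE_l''(0)\le2\beta\delta^2\chi'(\delta^2)\le2\beta\chi(\delta^2).$$

This is (3.9). ∎

The same function $U$ produces graphs on which almost nothing is lost in this estimate.

**Proposition 3.4.** *For every $\beta'\in(0,\beta)$, there are a bipartite graph with $\mu\equiv1$ and a local minimizer $W$ of $f_1$ such that $P(W)>\beta'K(W)>0$.*

*Proof.* *Step 1: a continuous model.* Let $\kappa\ge0$ be even and absolutely continuous on $[-T,T]$, and nonincreasing on $[0,T]$. Let $p_\kappa$ be the measure with density $-\kappa'/(\sin t\cos t)$ and with atoms of mass $\kappa(T)/(\sin T\cos T)$ at $\pm T$. Define

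$$Q_\kappa(\xi):=\int\kappa\,\xi'^2\,dt-\int\cos2t\;\xi^2\,dp_\kappa,\qquad \xi\in H^1(-T,T).$$

Consider first

$$\kappa_0(t):=\exp\Big(-\int_0^{|t|}\frac{U''}{w}\,ds\Big),$$

with its limit value at $\pm T$, and put $p_0:=p_{\kappa_0}$. By Lemma 3.2(c), $\kappa_0$ decreases on $[0,T]$. The measure $p_0$ is finite, since by (3.5) its density is asymptotic to the integrable function $-U''$ near $0$.

We have $(\kappa_0U')'=2\cot2t\;U\kappa_0'$ and $U'(T)=2\cot2T\;U(T)$. Integration by parts therefore gives, for all $\zeta\in H^1$,

$$\int\kappa_0U'\zeta'\,dt=\int\cos2t\;U\zeta\,dp_0,\qquad\int\kappa_0\zeta'\,dt=\int\sin t\cos t\;\zeta\,dp_0 .\tag{3.10}$$

The choice $\zeta=\xi^2/U$ in the first identity yields Picone's formula

$$Q_{\kappa_0}(\xi)=\int\kappa_0\,(\xi'-\xi U'/U)^2\,dt\ge0 .$$

Taking $\zeta=U$ in the first and $\zeta=H$ in the second identity, we get from Lemma 3.2(a),(b) that

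$$\int\cos^2t\,dp_0=\int\kappa_0(U'^2+H')\,dt=\beta\int\kappa_0\,dt .$$

Now let $\kappa:=\kappa_0+\delta$ and $p:=p_\kappa$, with $\delta>0$ so small that $\int\cos^2t\,dp>\beta'\int\kappa\,dt$. Since $\cot2T<0$, there is $c_0>0$ with

$$Q_\kappa(\xi)\ge\delta\Big(\int\xi'^2dt-2\cot2T\,\big(\xi(T)^2+\xi(-T)^2\big)\Big)\ge c_0\|\xi\|_{H^1}^2.\tag{3.11}$$

*Step 2: a weighted path.* Let $h:=T/N$ and $t_i:=ih$ for $|i|\le N$. Choose positive rationals $\mu_i=\mu_{-i}$ with

$$\sum_i\big|\mu_i-p([t_i-h/2,\,t_i+h/2])\big|\le h,$$

and put $\kappa^h_i:=\sum_{j>i}\mu_j\sin t_j\cos t_j$. Then $\kappa^h_N=\kappa^h_{-N-1}=0$, and $\kappa_i^h>0$ in between. Since $\kappa(t)=\int_{(t,T]}\sin s\cos s\,dp(s)$ for $|t|<T$, the step function with value $\kappa^h_i$ on $(t_i,t_{i+1})$ tends uniformly to $\kappa$ as $N\to\infty$.

Take the path with weights $a_{i,i+1}:=4\kappa^h_i/\sin h$, and let $y_i:=(-1)^i(\sin t_i\,g+\cos t_i\,e_1)$. For any $Y'$ with unit columns, let $\tau_i$ be the latitude of $(-1)^iy_i'$. Then

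$$F_1(Y')\ge\sum_{i=-N}^{N-1}\frac{2\kappa^h_i}{\sin h}\big(1-\cos(\tau_{i+1}-\tau_i)\big)+\sum_i\mu_i\cos^2\tau_i,$$

with equality for $Y'=Y$. By the definition of $\kappa^h_i$, the right-hand side is stationary at $\tau=t$. Half of its Hessian there is the form

$$\cot h\sum_i\kappa^h_i(\xi_{i+1}-\xi_i)^2-\sum_i\mu_i\cos2t_i\;\xi_i^2 .$$

For the piecewise linear interpolant $\xi$, this equals $Q_\kappa(\xi)+o(1)\|\xi\|_{H^1}^2$ uniformly in $\xi$, because $H^1$ embeds into $C^{1/2}$. By (3.11), the form is positive definite for large $N$. Hence $Y$ is a local minimizer of $F_1$.

The choice $\xi\equiv1$ gives $\sum_i\mu_i\sin^2t_i>\sum_i\mu_i\cos^2t_i$. By symmetry, these two sums are the nonzero eigenvalues of $YMY^T$, with eigenvectors $g$ and $e_1$. So $Y$ is aligned, and the leading eigenvalue is simple.

Let $W:=Y^TY$, and suppose that $W^j\to W$ in $D$ with $f_1(W^j)<f_1(W)$. Along a subsequence, aligned factors $Y^j$ converge to an aligned factor $OY$ of $W$, with $O$ orthogonal. Simplicity gives $Og=\pm g$. Then $O^TY^j\to Y$ and $F_1(O^TY^j)=f_1(W^j)<F_1(Y)$, a contradiction. Thus $W$ is a local minimizer of $f_1$.

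As $N\to\infty$, we have $K(W)=2\tan(h/2)\sum_i\kappa_i^h\to\int\kappa\,dt$ and $P(W)\to\int\cos^2t\,dp$. Hence $P(W)>\beta'K(W)>0$ for large $N$.

*Step 3: uniform vertex weights.* After multiplying $a$ and $\mu$ by a common factor, the $\mu_i$ are integers. Replace vertex $i$ by $\mu_i$ copies of vertex weight one. Join each copy of $i$ to each copy of $j$ with weight $a_{ij}/(\mu_i\mu_j)$.

Given a feasible matrix of the new graph, consider all principal submatrices that select one copy of each vertex. The new $K$ is the average of the old $K$ over these submatrices. By (2.1), the new $P$ is at least the average of the old $P$. Equality holds for the matrix in which all copies of $i$ carry the vector $y_i$. This matrix is therefore a local minimizer, with the same values of $K$ and $P$. ∎

**Theorem 3.5.** *For all graphs, all vertex weights and all $\rho>0$, every local minimizer $W$ of $f_\rho$ satisfies $\rho P(W)\le\beta K(W)$. No smaller constant has this property, even for $\mu\equiv1$.*

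*Proof.* An aligned factor $Y$ is a local minimizer of $F_\rho$, so $\mathcal LF_\rho(Y)\ge0$. Now apply Lemma 3.3 and Proposition 3.4. ∎

## 4 Penalty Method

We consider the classical penalty scheme, which is applied to rank constraints in [5, 9]. The inner solver is arbitrary, as long as it returns a local minimizer that is no worse than its starting point.

**Algorithm 4.1** (Spectral Penalty Method).

Require: $W^{-1}\in D$ with $\varepsilon:=K(W^{-1})/m>0$, and $q>1$.

For $j=0,1,2,\dots$:

1. Set $\rho_j:=q^j\varepsilon m/\nu$.
2. Find a local minimizer $W^j$ of $f_{\rho_j}$ with $f_{\rho_j}(W^j)\le f_{\rho_j}(W^{j-1})$.
3. If $W^j$ is a cut matrix, stop and return it.

If $W^{-1}$ solves the semidefinite relaxation, then every cut misses at least the weight $\varepsilon m$. The relevant exponent is

$$\gamma_q:=1-\log_q\big(\gamma+(1-\gamma)q\big)\in(0,\gamma).$$

It satisfies $\gamma_q\to\gamma$ for $q\searrow1$, and $\gamma_2>1/3$.

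**Theorem 4.2.** *Algorithm 4.1 stops at an index $J\le1+\log_q(\Lambda/\varepsilon)$, and its cut satisfies*

$$K(W^J)\le2\,(q\Lambda)^{1-\gamma_q}\,\varepsilon^{\gamma_q}\,m .$$

*Proof.* We have $\rho_0\le m/\nu\le\Delta/2$. By Proposition 2.1, the method stops with $\rho_J\le q\Delta/2$, that is, $q^J\le q\Lambda/\varepsilon$.

Let $v_j:=f_{\rho_j}(W^j)$. Since $P\le\nu$, we have $v_0\le2\varepsilon m$. Theorem 3.5 says that $\rho_jP(W^j)\le(1-\gamma)v_j$. Hence

$$v_{j+1}\le v_j+(q-1)\rho_jP(W^j)\le\big(\gamma+(1-\gamma)q\big)v_j=q^{1-\gamma_q}v_j .$$

It follows that $K(W^J)=v_J\le2\varepsilon m\,(q\Lambda/\varepsilon)^{1-\gamma_q}$. ∎

For each $q$, this exponent is optimal, already for the model (1.1).

**Theorem 4.3.** *Let $q>1$ and $\gamma'>\gamma_q$. Then there are $c_1>0$ and a sequence of graphs with $\mu\equiv1$ and $\Lambda\le2$, together with runs of Algorithm 4.1 started at solutions of the semidefinite relaxation, such that:*

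1. *$\varepsilon\to0$, and a maximum cut misses exactly the weight $\frac43\varepsilon m$.*
2. *The returned cut misses at least the weight $c_1\varepsilon^{\gamma'}m$.*

*Proof.* By (2.1), the function $f_\rho$ of a disjoint union is at least the sum of the functions $f_\rho$ of its parts. Equality holds for all $\rho$ at a matrix built from aligned factors of the parts with a common vector $g$. Local minimizers of the parts, combined in this way, thus give a local minimizer of the union.

Proposition 3.4 provides a bipartite graph $\Gamma$ with $n_\Gamma\ge3$ vertices, a local minimizer $W_\Gamma$ of $f_1$ with values $K_0,P_0>0$, and a rational $\lambda$ such that

$$q^{-\gamma'}\le\lambda\le\frac{K_0+qP_0}{q(K_0+P_0)}<1.\tag{4.1}$$

Indeed, the fraction tends to $q^{-\gamma_q}$ as $P_0/K_0\to\beta$.

Let $\bar\rho:=\min\{1,1/\Delta_\Gamma\}$. For a large integer $J$, put $\rho_j:=\bar\rho\,q^{j-J}$. Choose $N$ so that $N_j:=\lambda^jN$ is an integer for $0\le j\le J$ and $N_JK_0\ge1$. Our graph, whose number of vertices is denoted by $n$, is the disjoint union of:

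- (i) for each $0\le j<J$, $N_j$ copies of $\Gamma$ with all edge weights multiplied by $\rho_j$;
- (ii) $\lfloor N_JK_0\rfloor$ single edges of weight $\rho_J$;
- (iii) $N$ triangles with edge weights $a:=4\rho_0n/(3N)$;
- (iv) $CN$ single edges of weight $1$.

Here $C\ge K_0+P_0+n_\Gamma$ is an integer, independent of $J$ and $N$, so large that (iv) contains at least half of the vertices. Thus $2CN\le n\le4CN$, and $2a<\rho_J$ for large $J$. Then $\Delta=1$ and $n/4\le m\le n/2$, so $\Lambda\le2$.

On a triangle, the minimum of $K$ is $3a/4$ over the relaxation and $a$ over cuts. All other parts are bipartite. Hence $\varepsilon m=\rho_0n$, and the $\rho_j$ are the parameters of Algorithm 4.1. Also $\varepsilon\le4\rho_0$, and the first assertion follows for $J\to\infty$.

Let $W^{-1}$ be a solution of the relaxation that is block diagonal with respect to the parts. We build $W^j$ from local minimizers of the parts:

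- If $j<J$, the copies of $\Gamma$ with index $j$ carry $W_\Gamma$.
- If $j=J$, the edges (ii) are left uncut.
- Every other part carries a global minimizer of its own function $f_{\rho_j}$. On bipartite parts, this means $K=P=0$.

By scaling and by Proposition 2.1, each $W^j$ is a local minimizer of $f_{\rho_j}$, and $W^J$ is the first cut matrix in the sequence.

It remains to check the descent condition. Since $\|W^{-1}\|_2\le n_\Gamma$,

$$f_{\rho_0}(W^0)\le\rho_0N(K_0+P_0)+\tfrac43\rho_0n\le\rho_0(2n-n_\Gamma)\le f_{\rho_0}(W^{-1}).$$

In the step from $W^j$ to $W^{j+1}$, the contribution of the triangles to $f_{\rho_{j+1}}$ does not increase. That of the other parts changes from $N_j\rho_j(K_0+qP_0)$ to at most $N_{j+1}\rho_{j+1}(K_0+P_0)$. By (4.1), this is no increase either.

We have thus constructed a run of Algorithm 4.1. Its output satisfies

$$K(W^J)\ge\tfrac12\lambda^JNK_0\bar\rho\ge\frac{K_0\bar\rho}{4C}\Big(\frac\varepsilon4\Big)^{\gamma'}m .$$

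This proves the second assertion. ∎

## 5 Safeguarded Projected Subgradient Method

Let $A=(a_{ij})$, and let $v$ be a unit leading eigenvector of $M^{1/2}WM^{1/2}$. Terms on the diagonal do not affect the projection onto $D$, so a projected subgradient step for $f_\rho$ reads

$$W^+=\Pi_D\Big(W-\tau\big(\tfrac14A-\rho M^{1/2}vv^TM^{1/2}\big)\Big).\tag{5.1}$$

As $f_\rho$ is concave and $D$ is convex, every $\tau>0$ gives

$$f_\rho(W^+)\le f_\rho(W)-\|W^+-W\|_F^2/\tau.\tag{5.2}$$

For concave objectives, both stepsize rules of [7] keep $\tau$ in a compact subinterval of $(0,\infty)$. The next result shows that such steps alone have no approximation guarantee.

**Proposition 5.1.** *Let $\delta\in(0,1)$ and $\mu\equiv1$. Consider the graph on four vertices with $a_{12}=1$, $a_{34}=0$, and all other weights equal to $\delta/2$. It has a cut of weight $1+\delta$.*

*There is a solution of the relaxation from which iteration (5.1), with any $\rho>0$ and stepsizes in a compact subinterval of $(0,\infty)$, converges either to a matrix of rank two or to a cut of weight $2\delta$. The same holds after any number of restarts at the limit with a larger $\rho$.*

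*Proof.* Separating vertex $1$ from the rest gives the weight $1+\delta$.

Consider the matrices with $W_{12}=s$, $W_{34}=s'$, and all other off-diagonal entries equal to $-z$. They lie in $D$ if and only if $|s|,|s'|\le1$ and $4z^2\le(1+s)(1+s')$. Let $D'$ be the subset with $s'=1$ and $z\ge0$. On $D'$,

$$f_\rho(W)=\frac{1+s}2+\delta(1-z)+\rho\left(4-\lambda_{\max}\begin{pmatrix}1+s&2z\\2z&2\end{pmatrix}\right).$$

For $z=0$, this is at least $\delta+2\rho$. For $z>0$, the leading eigenvalue of $W$ is simple, $f_\rho$ is differentiable at $W$, and $\partial f_\rho/\partial z<0$.

Let $W_z\in D'$ be the matrix with $s=2z^2-1$. Then

$$f_\rho(W_z)=\delta+2\rho+(1-2\rho)z^2-\delta z .$$

On $[0,1]$, the only stationary point of this function is its minimizer $z_\rho:=\delta/\max\{\delta,2-4\rho\}$, which is nondecreasing in $\rho$. By averaging over the symmetries of the graph, $W_{z_0}$ solves the relaxation. The matrix $W_z$ has rank two for $z<1$, and $W_1$ is a cut of weight $2\delta$. So it suffices to show that a run started at $W_z$ with $0<z\le z_\rho$ converges to $W_{z_\rho}$.

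At a point of $D'$ with $z>0$, the argument of the projection in (5.1) has the same symmetries, with $s'\ge1$ and $z>0$. Its projection is unique and hence has these symmetries too. Replacing $s'$ by $1$ and $z$ by $|z|$ keeps it feasible and does not increase the distance. Thus $W^+\in D'$.

The initial value is below $\delta+2\rho$, so by (5.2) all iterates and accumulation points have $z>0$. Again by (5.2), every accumulation point is stationary. Since $\partial f_\rho/\partial z<0$, it lies on the curve $z\mapsto W_z$, and so it equals $W_{z_\rho}$. ∎

For large $\rho$, the bad limit is a local minimizer by Proposition 2.1. Hence Theorem 4.2 needs both a gradual increase of $\rho$ and more than criticality in the subproblems.

Lemma 3.3 supplies both. We choose $\rho$ so that the current iterate slightly violates (1.2). If a projected step then makes too little progress, one of the deformations (3.7) must succeed.

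**Algorithm 5.2** (Safeguarded Projected Subgradient Method).

Require: $\varepsilon\in(0,1/4]$ and $W^0\in D$ with $K(W^0)\le\varepsilon m$. Set $\bar\rho:=\Delta/4$.

For $k=0,1,2,\dots$:

1. If $\bar\rho P(W^k)\le\beta(K(W^k)+\varepsilon m)$, stop and return the cut from Lemma 2.2.
2. Set $\rho_k:=\beta(K(W^k)+\varepsilon m)/P(W^k)$.
3. Compute $W^+$ from $W^k$ by (5.1), with $\rho=\rho_k$ and any $\tau>0$. If $f_{\rho_k}(W^+)\le f_{\rho_k}(W^k)-\varepsilon^2m/(n\Lambda)$, set $W^{k+1}:=W^+$.
4. Otherwise, let $Y$ be an aligned factor of $W^k$. Try $\eta=1,\frac12,\frac14,\dots$ until one of the matrices $Y'=S_{l,\pm\eta}Y$ satisfies $F_{\rho_k}(Y')\le F_{\rho_k}(Y)-\eta^2\varepsilon m/n$. Set $W^{k+1}:=Y'^TY'$.

**Theorem 5.3.** *Algorithm 5.2 is well-defined. It stops after $O\big(n(\Lambda/\varepsilon)^{2-\gamma}\big)$ iterations, each of which tries $O(\log(\Lambda/\varepsilon))$ values of $\eta$. Its cut $\sigma$ satisfies*

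$$K(\sigma\sigma^T)\le(4\varepsilon)^{\gamma}\Lambda^{1-\gamma}m .$$

*In particular, for $\mu_i=d_i$ it cuts at least the fraction $1-(4\varepsilon)^{3/7}$ of the total weight.*

*Proof.* In Step 4, let $G_l(\eta):=F_{\rho_k}(S_{l,\eta}Y)$. Lemma 3.3 and Step 2 give $\sum_lG_l''(0)\le-2\beta\varepsilon m$.

Put $r_{il}:=\big(\langle e_l,\omega_i\rangle^2+\frac1{n-1}\big)^{1/2}$, so that $\sum_lr_{il}^4\le4$. For $|\eta|\le1$, the first and second derivatives of $\hat t_i$ with respect to $\eta$ are $O(r_{il})$ and $O(r_{il}^2)$, and the higher ones vanish. Each edge and vertex term of $G_l$ is its weight times a trigonometric polynomial in the $\hat t_i$ of bounded degree with bounded coefficients. Since $\rho_k\nu<\bar\rho\nu=\Lambda m/2$, it follows that

$$\sum_l\max_{|\eta|\le1}|G_l^{(4)}(\eta)|=O(m+\rho_k\nu)=O(\Lambda m).$$

Taylor's formula now yields, with an absolute constant $C$,

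$$\sum_l\Big(\frac{G_l(\eta)+G_l(-\eta)}2-G_l(0)\Big)\le-\beta\varepsilon m\eta^2+C\Lambda m\eta^4 .$$

So Step 4 succeeds at the latest when $\eta^2\le(\beta-1)\varepsilon/(C\Lambda)$. Consequently, there is an absolute constant $c_2>0$ such that every completed iteration satisfies

$$f_{\rho_k}(W^{k+1})\le f_{\rho_k}(W^k)-c_2\varepsilon^2m/(n\Lambda).\tag{5.3}$$

Consider the merit function

$$\Psi(W):=\min_{0<\rho\le\bar\rho}\ (\bar\rho/\rho)^{1-\gamma}\big(f_\rho(W)+\varepsilon m\big)>0 .$$

Since $(1-\gamma)/\gamma=\beta$, the minimum for $W^k$ is attained at $\bar\rho$ if the method stops, and at $\rho_k$ otherwise. By (5.3), each completed iteration decreases $\Psi$ by at least $c_2\varepsilon^2m/(n\Lambda)$.

The choice $\rho=2\varepsilon m/\nu\le\bar\rho$ shows that

$$\Psi(W^0)\le\big(\Lambda/(4\varepsilon)\big)^{1-\gamma}\,4\varepsilon m=(4\varepsilon)^\gamma\Lambda^{1-\gamma}m .$$

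This gives the iteration bound. At termination, Lemma 2.2 yields $K(\sigma\sigma^T)\le f_{\bar\rho}(W^k)\le\Psi(W^k)\le\Psi(W^0)$. ∎

## 6 Final Remarks

We have shown that the spectral penalty method is a rounding procedure with a worst-case guarantee, and we have determined its exponent.

The proof of Theorem 4.2 uses only first- and second-order conditions for $F_\rho$, and it works for unit vectors in any dimension $p\ge2$. It therefore also covers local minimizers of the factorized model in [9] and, for $p=2$, of the oscillator energy in [11]. In these cases, $\varepsilon$ refers to the initial configuration.

Theorem 4.3 concerns the worst admissible inner solver, and its runs may jump between distant local minimizers. We do not know whether a particular solver, such as a slowly driven gradient flow with small random perturbations, achieves a larger exponent than $\gamma$.
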